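# Classification of the predictability averages that dissipation cannot increase at fixed steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise mutual information $i_\tau$ between the present and future states of a system measures its predictability along single trajectories. We ask which features of its distribution are controlled by dissipation when the stationary state and the noise are held fixed. We consider stationary Langevin dynamics on the $N$-dimensional torus, with a smooth force and unit additive noise. At short lags, currents first act at order $\tau^2$, through their rate of strain. At this order they cannot raise the mean of $i_\tau$, but they can move its variance either way. For arbitrary lags and $N\ge2$, we find all continuous functions $\phi$ whose average $\langle\phi(i_\tau)\rangle$ is never increased by currents. Up to trivial terms and a nonnegative factor, the only one is $e^{i}$. In particular, dissipation can increase the mutual information. It can do so by an arbitrary amount, with an arbitrarily small entropy production during the lag. For $N\ge3$, we construct sequences of systems whose equilibrium moments $\langle e^{\lambda i_\tau}\rangle$ tend to one for every $-1\le\lambda<1$, while under driving $i_\tau$ diverges in probability, in mean and in variance.

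---

Currents that preserve a stationary distribution are usually expected to help a system forget its past. They cannot reduce the spectral gap [1] or increase the asymptotic variance of time averages [2], and the resulting speed-up is constrained by entropy production [3]. Recent work has also tied dissipation to the information shared between nearby times [4,5]. In particular, Nicoletti and Busiello [5] studied the stochastic predictability, defined as the pointwise mutual information (pMI) between the present and the future. They decomposed its short-time variance into entropic, kinetic and dissipative terms, and argued that dissipation narrows its distribution without acting on its mean.

Their dissipative and kinetic terms, however, add up to a Fisher information of the stationary state. At that order, a driving force acts on the pMI only by reshaping this state. This leaves open what the currents themselves do to predictability, and whether any of their effects has a universal sign.

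Here, we answer this question for smooth Langevin dynamics on a torus, by comparing each system with the equilibrium system that has the same stationary state and noise. We first compute the leading effect of currents at short lags. In two or more dimensions, we then classify the averages of the pMI that currents cannot increase at any lag. Essentially one survives, and it is not the mutual information. Finally, we show that currents can make an almost memoryless system arbitrarily predictable.

## I. Predictability and its equilibrium reference

Throughout, a *system* is a stationary solution of

$$\dot x_t=F(x_t)+\sqrt2\,\xi_t \tag{1}$$

on $\mathbb T^N=\mathbb R^N/\mathbb Z^N$, where $F$ is smooth and $\xi_t$ is a standard white noise. We write the stationary density as $p=e^{-U}$, and split the force as

$$F=-\nabla U+v,\qquad \nabla\cdot(pv)=0 .$$

Here $v$ is the mean local velocity, and $\Sigma=\langle|v|^2\rangle$ is the entropy production rate. Deleting $v$ gives the *equilibrium reference*, labeled "eq". It has the same $p$ and does not dissipate.

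The pMI at lag $\tau$ is

$$i_\tau=\log k_\tau(x_0,x_\tau),\qquad k_\tau(x,y)=\frac{p(y,\tau\,|\,x,0)}{p(y)} .$$

As in Ref. [5], we denote its mean by $I_\tau$, its variance by $\mathcal F_\tau$, and its moment generating function by $M_\tau(\lambda)=\langle e^{\lambda i_\tau}\rangle$. Normalization gives $M_\tau(0)=M_\tau(-1)=1$. The quantity $\lambda^{-1}\log M_\tau(\lambda)$ is the Rényi divergence of order $1+\lambda$ between the law of $(x_0,x_\tau)$ and the product of its marginals.

## II. Currents at short lags

The thermokinetic term of Ref. [5] is $-2\tau(\Sigma-4\mathcal T)$, where $\mathcal T=\frac14\langle|F|^2\rangle+\frac12\langle\nabla\cdot F\rangle$ is the traffic. Integration by parts gives $\Sigma-4\mathcal T=\langle|\nabla U|^2\rangle$, which does not involve $v$. Currents appear at the next order, through the rate of strain and its trace,

$$E_{jl}=\tfrac12(\partial_jv_l+\partial_lv_j),\qquad\theta=\nabla\cdot v .$$

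We write $|E|^2=\sum_{jl}E_{jl}^2$ and $f^{(\lambda)}=(1+\lambda)^{-N/2}(4\pi\tau)^{-\lambda N/2}$.

**Theorem 1.** *Fix a system in any dimension. As $\tau\to0$, locally uniformly in $\operatorname{Re}\lambda>-1$,*

$$\frac{M_\tau(\lambda)-M^{\rm eq}_\tau(\lambda)}{f^{(\lambda)}}=-\tau^2\Big\langle e^{\lambda U}\Big(\frac{\lambda}{12}|E|^2+\frac{\lambda^2}{24}\theta^2\Big)\Big\rangle+o(\tau^2). \tag{2}$$

*In particular,*

$$I_\tau-I^{\rm eq}_\tau=-\frac{\tau^2}{12}\langle|E|^2\rangle+o(\tau^2), \tag{3}$$

$$\mathcal F_\tau-\mathcal F^{\rm eq}_\tau=-\frac{\tau^2}{12}\Big[\langle\theta^2\rangle+2\operatorname{Cov}(U,|E|^2)\Big]+o(\tau^2). \tag{4}$$

All proofs are given in the Methods. On the torus, $E$ vanishes identically only if $v$ is constant. Every other current therefore strictly lowers the mean predictability at sufficiently short lags.

The correction to the variance has no fixed sign. On a ring with current $J=pv$, the leading term of Eq. (4) is

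$$-\frac{\tau^2J^2}{12}\int dx\,U'^2e^{U}\big[1+2(U-\langle U\rangle)\big].$$

For $J\neq0$, this is negative when $0<\max U-\min U<1/2$. Suppose instead that $U$ has a narrow dip on which $U<\langle U\rangle-1$. Add inside the dip a smooth ripple of amplitude $n^{-1/2}$ and wavelength $1/n$. For large $n$ the ripple dominates the integral, and the current amplifies the fluctuations.

## III. Currents at arbitrary lags

### A. A single universal inequality

Equation (3) suggests that $I_\tau\le I_\tau^{\rm eq}$ might hold at all lags. Equation (2) suggests the same for every $M_\tau(\lambda)$ with $\lambda>0$. Our main result shows that only one of these inequalities is true in general.

**Theorem 2.** *Fix $N\ge2$ and a continuous function $\phi:\mathbb R\to\mathbb R$. The inequality*

$$\langle\phi(i_\tau)\rangle\le\langle\phi(i_\tau)\rangle_{\rm eq} \tag{5}$$

*holds for every system on $\mathbb T^N$ and every $\tau>0$ if and only if*

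$$\phi(i)=a_0+a_-e^{-i}+a_+e^{i},\qquad a_0,a_-\in\mathbb R,\quad a_+\ge0 .$$

The first two terms have constant averages. The only nontrivial inequality of the form (5) is thus

$$M_\tau(1)\le M_\tau^{\rm eq}(1). \tag{6}$$

This inequality holds in every dimension, and is an operator version of a known trace inequality [6,7]. The new content of Theorem 2 is that there is no other.

Applying the theorem to both $\phi$ and $-\phi$ shows that, for any continuous $\phi$ outside the span of $1$ and $e^{\pm i}$, currents raise the average in some systems and lower it in others. This covers the mutual information, all higher moments of the pMI, and the total variation and Hellinger measures of dependence.

### B. Dissipative creation of predictability

Equation (6) and Jensen's inequality give a ceiling that no current can break:

$$I_\tau\le\log M^{\rm eq}_\tau(1). \tag{7}$$

For $N\ge3$, no equilibrium moment of lower order provides such a ceiling.

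**Theorem 3.** *(a) For every $N\ge3$, there is a sequence of systems on $\mathbb T^N$ and of lags along which*

$$M_\tau^{\rm eq}(\lambda)\to1\ \text{ for all }\lambda\in[-1,1),\qquad I^{\rm eq}_\tau\to0,\qquad\mathcal F^{\rm eq}_\tau\to0,$$

*while $i_\tau\to+\infty$ in probability, $I_\tau\to\infty$ and $\mathcal F_\tau\to\infty$.*

*(b) For every $N\ge2$, there is a sequence of systems on $\mathbb T^N$ and of lags along which*

$$I_\tau^{\rm eq}\to0,\qquad\tau\Sigma\to0,\qquad I_\tau\to\infty .$$

In part (a), the present and the future become independent at equilibrium, as measured by every Rényi divergence of positive order below two. Under driving, typical trajectories nevertheless carry a diverging amount of information. By Eq. (7), order two is the exact threshold. In part (b), the information is carried by rare trajectories, and the dissipation needed to create it vanishes.

Both examples consist of many identical arms attached to a hub. The system remembers its arm until it visits the hub. Each arm contains a small trap and a large reservoir that empties slightly faster than the trap. Stirring a channel between them lets particles from the reservoir shelter in the trap and return later. The slowest decay rate barely increases, while the weight of the slowest mode grows by a large factor.

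## IV. Discussions

We have separated the effect of currents on predictability from that of the stationary state. In any fixed system, strain lowers the mean pMI at short lags. At general lags and for $N\ge2$, the only nontrivial average that remains ordered is $\langle e^{i_\tau}\rangle$. Faster asymptotic relaxation is therefore compatible with an arbitrarily large gain of information at a given lag.

The closest earlier results concern reversible random walks whose rates are increased. Lyons and White [8] showed that on finite Cayley graphs the $\ell^2$ distance to stationarity is monotone in the rates. They also found numerical counterexamples for several other $\ell^p$ distances, and one for the mean entropy on a six-vertex star. Hermon and Kozma [9] proved that slightly increasing some rates can multiply the average total variation mixing time by a diverging factor, whereas the average $L^2$ mixing time is robust.

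Our proofs pass through the same kind of comparison, with arbitrary stationary weights. In that setting they replace individual counterexamples by a full classification, and they close the gap between total variation and Rényi order two at a given lag. Unlike Ref. [9], we do not control the degrees of the graph or the size of the perturbation.

For diffusions, incompressible flows are known to be able to lengthen the largest mean exit time [10]. The role of strain in the short-time entropy of a tracer was identified for locally linear flows by Tang and Golestanian [11]. Theorem 1 gives the corresponding correction to the whole generating function, for nonlinear steady states.

Our finite-lag examples are strongly metastable, and we do not claim that they are typical. We leave open the classification for $N=1$, and whether Theorem 3(a) holds for $N=2$.

## V. Methods

### A. Short-time expansion: proof of Theorem 1

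Set $V=\frac14|\nabla U|^2-\frac12\Delta U$ and $W=V+\frac14|v|^2$. Stationarity gives $\theta=v\cdot\nabla U$. It follows that $q_\tau(x,y)=\sqrt{p(x)p(y)}\,k_\tau(x,y)$ is the heat kernel of $(\nabla+v/2)^2-W$.

We use the standard heat kernel expansion on a compact manifold, which does not require self-adjointness (Ref. [12], Theorems 2.26 and 2.30). Let $z=y-x$ and $g_\tau(z)=(4\pi\tau)^{-N/2}e^{-|z|^2/4\tau}$. Near the diagonal, $q_\tau$ equals $g_\tau$ times a series in $\tau$ whose smooth coefficients solve the heat equation order by order. The truncation error, and the kernel away from the diagonal, are uniformly smaller than any prescribed power of $\tau$.

We may thus restrict to $|z|^2\le C\tau\log(1/\tau)$ with $C$ large, where

$$q_\tau=g_\tau(z)\exp\big[w_0+\tau w_1+\tau^2w_2+O(\tau^3)\big].$$

With derivatives acting on $x$ and $\mathcal B=\nabla w_0+v/2$, the coefficients obey

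$$z\cdot\mathcal B=0,\qquad(1-z\cdot\nabla)w_1=|\mathcal B|^2+\nabla\cdot\mathcal B-W,\qquad(2-z\cdot\nabla)w_2=2\mathcal B\cdot\nabla w_1+\Delta w_1 .$$

Let $\Omega_{jl}=\frac12(\partial_jv_l-\partial_lv_j)$. Evaluating the integrands at the point $y-sz$, we find

$$w_0=\tfrac12\int_0^1 v\cdot z\,ds,\qquad\mathcal B=\int_0^1s\,\Omega z\,ds,$$

$$w_1=\int_0^1\Big[|\mathcal B|^2-W+\tfrac12s(1-s)(\Delta v-\nabla\theta)\cdot z\Big]ds .$$

On the diagonal, $w_2=\frac12\Delta w_1$. Expanding about the midpoint $m$ of $x$ and $y$ gives

$$\begin{aligned}
w_0&=\tfrac12v\cdot z+\tfrac1{48}(z\cdot\nabla)^2v\cdot z+O(|z|^5),\\
w_1&=-W-\tfrac1{24}(z\cdot\nabla)^2W+\tfrac1{12}(\Delta v-\nabla\theta)\cdot z+\tfrac1{12}|\Omega z|^2+O(|z|^3),\\
w_2&=\tfrac1{12}|\Omega|^2-\tfrac16\Delta W+O(|z|).
\end{aligned}$$

For $\alpha=1+\lambda$, the generating function is

$$M_\tau(\lambda)=\int dm\,dz\;q_\tau^{\alpha}\,e^{-(1-\lambda)[U(m+z/2)+U(m-z/2)]/2}.$$

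The terms $\frac12v\cdot z-\frac\tau4|v|^2$ turn $g_\tau(z)$ into $g_\tau(z-\tau v)$. The $\alpha$-th power of this function is $f^{(\lambda)}$ times a Gaussian with mean $\tau v$ and covariance $2\tau/\alpha$.

Substitute $z=\tau v+\sqrt\tau\,\xi$ in the rest of the exponent. Its terms of order $1$ and $\tau$ do not contain $v$, and those of order $\tau^{3/2}$ are odd in $\xi$. Hence the left side of Eq. (2) equals $\tau^2\int p^{1-\lambda}\mathcal R\,dm+o(\tau^2)$, where $\mathcal R$ collects the Gaussian averages of the $v$-dependent terms of order $\tau^2$:

$$\mathcal R=\frac{v\cdot\Delta v+2v\cdot\nabla\theta}{24}+\frac{\alpha\,v\cdot(\Delta v-\nabla\theta)}{12}-\frac{1+2\alpha}{48}\Delta|v|^2+\frac{2+\alpha}{12}|\Omega|^2-\frac{1-\lambda}{8}v^TU''v .$$

Here $U''$ is the Hessian of $U$. Since $\Delta|v|^2=2(v\cdot\Delta v+|E|^2+|\Omega|^2)$ and $|E|^2-|\Omega|^2=\sum_{jl}\partial_jv_l\,\partial_lv_j$, this reduces to

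$$\mathcal R=-\frac\lambda{12}\big(|E|^2+v\cdot\nabla\theta\big)-\frac18\Big[\sum_{jl}\partial_jv_l\,\partial_lv_j+(1-\lambda)v^TU''v\Big].$$

Now integrate by parts against $p^{1-\lambda}$, using $\nabla\cdot(p^{1-\lambda}v)=\lambda\theta\,p^{1-\lambda}$. This replaces $v\cdot\nabla\theta$ by $-\lambda\theta^2$. It replaces the square bracket by $-v\cdot\nabla[\theta-(1-\lambda)v\cdot\nabla U]=-\lambda v\cdot\nabla\theta$, and hence by $\lambda^2\theta^2$. Equation (2) follows.

Dividing by $M^{\rm eq}_\tau/f^{(\lambda)}=\langle e^{\lambda U}\rangle+O(\tau)$ gives the expansion of $\log(M_\tau/M_\tau^{\rm eq})$ near $\lambda=0$. Cauchy's formula allows us to differentiate it, which yields Eqs. (3) and (4). ∎

For $|\lambda|<1$, the same computation gives the first-order coefficient of $M_\tau/f^{(\lambda)}$ as $\big(\frac\lambda2-\frac{\lambda^2}{1-\lambda^2}\big)\langle e^{\lambda U}\Delta U\rangle$. The term $\lambda/2$ is absent from the generating function stated in Ref. [5]. It is also independent of $v$.

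### B. From networks to Langevin dynamics

A *network* is a finite graph with masses $\mu_j\ge0$ that sum to one and conductances $c_e\ge0$. The edges of positive conductance must connect the graph. Its energy is

$$\mathcal E(\mathsf u,\mathsf u)=\sum_{e=jl}c_e(\mathsf u_j-\mathsf u_l)^2 .$$

Minimizing over the values at massless vertices gives an energy of the same form on the massive ones, with conductances $\tilde c_{jl}$. The rates $\tilde c_{jl}/\mu_j$ define a reversible chain, whose pMI is defined as in Sec. I.

**Proposition.** *Consider two networks with the same graph and masses, and conductances $c_e\ge c^{\rm eq}_e$. Let $N\ge3$, or let $N=2$ and the graph be planar. Fix $t>0$ and finitely many continuous functions $\phi$. Then there are a system on $\mathbb T^N$ and a lag $\tau$ for which $\langle\phi(i_\tau)\rangle$ and $\langle\phi(i_\tau)\rangle_{\rm eq}$ are arbitrarily close to the values of $\langle\phi(i_t)\rangle$ in the networks $c$ and $c^{\rm eq}$, respectively.*

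*If all $c_e^{\rm eq}>0$, we can also require*

$$\tau\Sigma\le t\sum_ec_e^{\rm eq}\,\Gamma(c_e/c_e^{\rm eq}), \tag{8}$$

*where $\Gamma$ is a finite function that depends only on $N$.*

Approximating graphs by continuous operators is a classical idea [13], as is the enhancement of transport by stirring [14]. The large-drift argument in Step 1 is of the kind used in Ref. [15]. By continuity, we may assume that all $c_e^{\rm eq}>0$.

*Step 1: stirring one edge.* Let $b$ be a smooth divergence-free field, compactly supported inside the unit cube. Let $u_b$ be the weak solution of $\Delta u+b\cdot\nabla u=0$ with $u=0$ at $x_1=0$, $u=1$ at $x_1=1$, and zero normal derivative on the other faces. Put $\mathcal C(b)=\int|\nabla u_b|^2$. Then $\mathcal C(0)=1$, and $\mathcal C(\gamma b)$ is continuous in $\gamma$.

Take $b=(\partial_2\Psi,-\partial_1\Psi,0,\dots,0)$, with $\Psi$ compactly supported and equal to $x_2$ on the box $[\delta,1-\delta]\times[\frac14,\frac34]^{N-1}$. Suppose that $\mathcal C(\gamma b)\le C_0$ for all $\gamma>0$. A weak $H^1$ limit $u$ as $\gamma\to\infty$ satisfies $b\cdot\nabla u=0$, so $\partial_1u=0$ in the box. On lines through the box, $u$ must then rise by one over a total length $2\delta$. This forces $C_0\ge2^{-N}/\delta$.

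Since $\delta$ is arbitrary, every $r\ge1$ equals $\mathcal C(b_r)$ for some field $b_r$. Define $\Gamma(r)=\int|b_r|^2$.

*Step 2: assembling the graph.* Represent the edges by disjoint closed cubes $Q_e\subset\mathbb T^N$ of side $\ell$. Represent the vertices by connected open polyhedral wells $D_j$ with disjoint closures. For $e=jl$, the wells $D_j$ and $D_l$ cover two opposite faces of $Q_e$ from outside. There are no other contacts. Such an arrangement exists under our assumption on $N$.

On $Q_e$, let $s_0=c_e^{\rm eq}\ell^{2-N}$, and let $b$ be $s_0/\ell$ times the rescaled copy of $b_{c_e/c_e^{\rm eq}}$. Set both to zero outside the cubes. For a smooth positive function $s\ge s_0$, define

$$a(u,w)=\int\big(s\,\nabla u\cdot\nabla w-w\,b\cdot\nabla u\big),\qquad\text{so that}\quad a(u,u)=\int s|\nabla u|^2 .$$

Let $\mathcal V$ be the space of $H^1$ functions that are constant on each well, and $\mathcal V_0$ the subspace where these constants vanish. By the Lax–Milgram theorem, each vector $\mathsf u$ of well values has a unique extension $\hat u\in\mathcal V$ with $a(\hat u,w)=0$ for all $w\in\mathcal V_0$. Put $\mathcal E_s(\mathsf u,\mathsf w)=a(\hat u,w)$, where $w\in\mathcal V$ is any extension of $\mathsf w$.

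We claim that $\mathcal E_s\to\mathcal E$ when $s\to s_0$ boundedly and almost everywhere. Testing against a fixed smooth extension of $\mathsf u$, and using $|b|\le Cs_0$, shows that $\int s|\nabla\hat u|^2$ stays bounded. By the Cauchy–Schwarz inequality, the exterior of the cubes then contributes $o(1)$ to $a(\hat u,w)$ for every fixed smooth $w$.

Any smooth function on $Q_e$ that vanishes near the two end faces extends to a smooth element of $\mathcal V_0$ that vanishes on the other cubes. Every weak limit of $\hat u$ in $H^1(Q_e)$ therefore solves the problem of Step 1, and equals $\mathsf u_j+(\mathsf u_l-\mathsf u_j)u_b$ after rescaling. In the limiting integral over $Q_e$, we may replace $w$ by $\mathsf w_j+(\mathsf w_l-\mathsf w_j)u_b$. The drift term then integrates to zero, leaving $c_e(\mathsf u_j-\mathsf u_l)(\mathsf w_j-\mathsf w_l)$. This proves the claim.

*Step 3: the system.* Fix $s$. Choose smooth functions $\zeta_j\ge0$ of unit integral, positive exactly on $D_j$. Set

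$$m_\epsilon=\sum_j(\mu_j+\sqrt\epsilon)\zeta_j+\epsilon s,\qquad p\propto m_\epsilon,\qquad v=\frac{\epsilon b}{m_\epsilon},\qquad\tau=\frac t\epsilon .$$

This defines a smooth system, and its equilibrium reference is obtained by setting $b=0$. Since $\int m_\epsilon\ge1$, we have $\tau\Sigma\le t\int|b|^2/s$, which gives Eq. (8).

Let $\mathcal L$ be the generator divided by $\epsilon$, and write $k^\epsilon_t=k_{t/\epsilon}$. With $\sigma=m_\epsilon/\epsilon$,

$$-\int m_\epsilon\,w\,\mathcal Lu=\int\big(\sigma\nabla u\cdot\nabla w-w\,b\cdot\nabla u\big). \tag{9}$$

*Step 4: compactness.* Uniformly in $\epsilon$, $m_\epsilon$ is bounded above and $\sigma$ is bounded below. The Sobolev inequality on the torus thus gives $\|u-\langle u\rangle\|^2_{L^q(p)}\le C\int\sigma|\nabla u|^2$ for some $q>2$. Nash's argument [16] turns this into an $L^1\to L^2$ bound for the semigroup, using only the energy identity and $L^1$ contraction. Applying it also to the adjoint gives $k^\epsilon_t\le C(t)$.

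Since $\nabla\cdot b=0$, the Poincaré inequality gives $|\int w\,b\cdot\nabla u|\le C\|\nabla u\|_2\|\nabla w\|_2$. The forms (9) are therefore uniformly sectorial, so $\|\mathcal Le^{t\mathcal L}\|\le C/t$ on $L^2(p)$ [17]. Writing $k_t^\epsilon(\cdot,y)=e^{t\mathcal L/2}k^\epsilon_{t/2}(\cdot,y)$, we obtain

$$\int\sigma|\nabla_xk_t^\epsilon(x,y)|^2dx\le C(t),$$

and likewise in $y$. Now $\sigma\ge s+\epsilon^{-1/2}\sum_j\zeta_j$. By Rellich's theorem, the family $k_t^\epsilon$ is precompact in $L^2(\mathbb T^{2N})$, and every limit as $\epsilon\to0$ is constant on each $D_j\times D_l$.

*Step 5: identifying the limit.* Take a smooth $u_0\in\mathcal V$ and let $u_t^\epsilon=e^{t\mathcal L}u_0$. These functions are uniformly bounded, and so is $\int_0^T\!\int\sigma|\nabla u^\epsilon|^2$. A subsequence thus converges weakly in $L^2(0,T;H^1)$ to a function $u$ with values in $\mathcal V$. For $w\in\mathcal V$, Eq. (9) gives

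$$\int m_\epsilon(u^\epsilon_t-u_0)w=-\int_0^ta(u^\epsilon_r,w)\,dr .$$

Taking $w\in\mathcal V_0$ shows that, for almost every time, $u$ is the extension of its well values $\mathsf u$ defined in Step 2. Taking general $w$ shows that $\int\zeta_ju^\epsilon_t$ converges for every $t$ and every massive $j$, and that

$$\sum_j\mu_j\dot{\mathsf u}_j\mathsf w_j=-\mathcal E_s(\mathsf u,\mathsf w).$$

This equation has a unique solution, since $\mathcal E_s$ is coercive on vectors supported on the massless vertices. It identifies the limit of $k_t^\epsilon$ on the massive wells, which carry probability $1-o(1)$. By Step 2, this limit tends to the kernel of the network as $s\to s_0$.

For $s$ close to $s_0$, the limit of $k^\epsilon_{t/3}$ on the massive wells exceeds some $\kappa>0$. Composing three steps of length $t/3$ gives, for all $x$ and $y$,

$$k^\epsilon_t(x,y)\ge\kappa-C(t/3)^2\iint(\kappa-k^\epsilon_{t/3})_+\,p\otimes p=\kappa-o(1).$$

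So $k^\epsilon_t$ stays in a compact subset of $(0,\infty)$, where $k\,\phi(\log k)$ is uniformly continuous. Letting $\epsilon\to0$ and then $s\to s_0$, the average $\langle\phi(i_\tau)\rangle=\iint k\,\phi(\log k)\,p\otimes p$ tends to its network value. The same argument with $b=0$ treats the equilibrium reference. ∎

### C. Classification: proof of Theorem 2

*Sufficiency.* We adapt the matrix inequalities of Refs. [6,7]. Let $L$ be the generator of Eq. (1), and let $s_1\ge s_2\ge\dots$ be the singular values of $e^{\tau L}$ on $L^2(p)$. Then $M_\tau(1)=\sum_js_j^2$. The symmetric part of $L$ is $L^{\rm eq}$, with eigenvalues $-\ell_1\ge-\ell_2\ge\dots$.

Evolve the first $n$ right singular functions by $e^{tL}$, and let $\Pi_t$ project on their span. While it is positive, their Gram determinant has logarithmic derivative $2\operatorname{Tr}(\Pi_tL^{\rm eq}\Pi_t)\le-2\sum_{j\le n}\ell_j$. Hence $\prod_{j\le n}s_j^2\le\prod_{j\le n}e^{-2\tau\ell_j}$ for every $n$. For nonincreasing nonnegative sequences, domination of all partial products implies domination of all partial sums [18]. This proves Eq. (6).

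*Necessity.* Assume Eq. (5), and define $G(u)=(1+u)\,\phi(\log(1+u))$ for $u>-1$. We must show that $G$ is a convex polynomial of degree at most two. By the Proposition, increasing conductances in a planar network cannot increase $\langle\phi(i_1)\rangle$.

*Step 1: three states.* Consider a triangle with positive masses. Let $H$ be minus its generator, restricted to the plane of mean-zero functions in $L^2(\mu)$. If $u_{jl}$ is the kernel of $e^{-H}$ with respect to $\mu$, then $k_1=1+u$ and

$$\langle\phi(i_1)\rangle=\Phi(H):=\sum_{jl}\mu_j\mu_l\,G(u_{jl}).$$

Any symmetric operator $H$ on this plane, with kernel $H_{jl}$, defines conductances $c_{jl}=-\mu_j\mu_lH_{jl}$. Call $H$ admissible if all three are positive. Replacing $H$ by $H+r$ adds $r\mu_j\mu_l$ to $c_{jl}$.

Split edge $12$ at a massless vertex $o$, with $c_{1o}=c_{12}/(1-\omega)$ and $c_{o2}=c_{12}/\omega$ for some $0<\omega<1$. This leaves the chain unchanged. Now join $o$ to vertex $3$ with a conductance $c'$. The graph stays planar, and the reduced energy increases by

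$$\Big[\frac1{c'}+\frac{\omega(1-\omega)}{c_{12}}\Big]^{-1}\big(\omega\mathsf u_1+(1-\omega)\mathsf u_2-\mathsf u_3\big)^2. \tag{10}$$

The cases $\omega=0,1$ correspond to increasing an existing edge. Up to scale and relabeling, every linear form that vanishes on constants appears in Eq. (10). Therefore

$$\Phi(H+X)\le\Phi(H) \tag{11}$$

for admissible $H$ and all small rank-one operators $X\ge0$.

The allowed range of $X$ does not shrink when $H$ is replaced by $H+r$ with $r\ge0$. Hence $G(e^{-r}u)$ also satisfies Eq. (11). So does its average over $r$ against a smooth probability density with compact support in $(0,\infty)$. Such averages are continuous, smooth for $u\neq0$, and approximate $G$ pointwise. Convex polynomials of degree at most two are closed under pointwise limits. We may thus assume that $G$ is smooth away from zero, and we write $h=G'$.

Suppose that no $u_{jl}$ vanishes. Let $\hat h$ be the operator with kernel $h(u_{jl})$, compressed to the plane. The derivative of $\Phi$ in the direction $X$ is $-\operatorname{Tr}(TX)$, where

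$$T=\int_0^1e^{-sH}\,\hat h\,e^{-(1-s)H}ds .$$

By Eq. (11), $T$ is positive semidefinite.

*Step 2: a functional equation.* Fix $x,y>0$ with $\rho=xy<1$. Put $\kappa=y/(x+y)$, take masses $(\kappa/2,\kappa/2,1-\kappa)$, and define the orthonormal basis

$$\psi^0=\big(\sqrt{x/y},\sqrt{x/y},-\sqrt{y/x}\big),\qquad\chi^0=(1,-1,0)/\sqrt\kappa .$$

Rotate it to $\psi=\psi^0\cos\vartheta+\chi^0\sin\vartheta$ and $\chi=\chi^0\cos\vartheta-\psi^0\sin\vartheta$. Let $H$ have eigenvalue $-\log\rho$ on $\psi$ and eigenvalue $\Lambda$ on $\chi$, with $\vartheta=\Lambda^{-2}$. For large $\Lambda$ this operator is admissible, because $\Lambda\vartheta\to0$. The entries $u_{jl}$ are close to $x^2$, $y^2$ or $-xy$, so none vanishes.

In this basis,

$$T_{\psi\psi}=O(1),\qquad T_{\chi\chi}=O(e^{-\Lambda}),\qquad T_{\chi\psi}=\frac{\rho-e^{-\Lambda}}{\Lambda+\log\rho}\,\hat h_{\chi\psi}.$$

Positivity forces $\hat h_{\chi\psi}=O(\Lambda e^{-\Lambda/2})=o(\vartheta)$. On the other hand, $\hat h_{\chi\psi}=\Xi(\vartheta)+O(e^{-\Lambda})$, where

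$$\Xi(\vartheta)=\sum_{jl}\mu_j\mu_l\,\chi_j\,h(\rho\psi_j\psi_l)\,\psi_l .$$

At $\vartheta=0$, sums that are odd in $\chi_j$ vanish by the symmetry between vertices 1 and 2. Thus $\Xi(0)=0$, and we conclude that

$$0=\Xi'(0)=\sum_{jl}\mu_j\mu_l\Big[\rho\,(\chi^0_j\psi_l^0)^2h'(\rho\psi^0_j\psi^0_l)-\psi^0_j\psi^0_l\,h(\rho\psi^0_j\psi^0_l)\Big].$$

After multiplication by $(x+y)^2/(xy)$, this reads

$$(x+y)\big[x\,h'(x^2)+y\,h'(-xy)\big]=h(x^2)+h(y^2)-2h(-xy). \tag{12}$$

*Step 3: solving it.* The right side of Eq. (12) is symmetric in $x$ and $y$. With $g(x)=x\,h'(x^2)$, exchanging them gives

$$g(x)-g(y)=(x-y)\,h'(-xy).$$

The operator $(x\partial_x-y\partial_y)^2$ leaves the right side of this identity unchanged. Hence $(x\partial_x)^2g-g$ takes the same value at $x$ and $y$ whenever $xy<1$, so it is constant on $(0,\infty)$. It follows that $g(x)=\alpha x+\beta+\gamma/x$ for some constants, and that $h'(-\rho)=\alpha-\gamma/\rho$. Integrating,

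$$h(u)=\alpha u+\gamma\log|u|+2\beta\sqrt{\max(u,0)}+h_\pm ,$$

with one constant $h_\pm$ on each side of zero. Equation (12) now reduces to $\beta(x+y)+2(h_+-h_-)=0$. Thus $\beta=0$ and $h_+=h_-$. By continuity at zero,

$$G(u)=G(0)+G_1u+\tfrac12\alpha u^2+\gamma\,u\log|u|$$

for some constant $G_1$.

*Step 4: removing the logarithm.* Take $u_{jl}=\rho_1\psi^0_j\psi^0_l+\rho_2\chi^0_j\chi^0_l$, with $z=\rho_2/\rho_1$ small, positive and fixed. The corresponding $H$ is admissible for small $\rho_1$. Since $u$ has mean zero,

$$\Phi=G(0)+\tfrac12\alpha(\rho_1^2+\rho_2^2)+\gamma\rho_1\Theta(z),$$

where $\Theta(z)$ is the average of $(u/\rho_1)\log|u/\rho_1|$ under $\mu\otimes\mu$. Both $\psi^0$ and $\chi^0$ have mean zero, so $\Theta(0)=\Theta'(0)=0$. Moreover,

$$\Theta''(0)=\Big[\sum_j\mu_j(\chi^0_j)^2/\psi^0_j\Big]^2=\frac yx>0 .$$

By Eq. (11), $\Phi$ is nondecreasing in both $\rho_1$ and $\rho_2$. Letting $\rho_1\to0$ in the two derivatives gives $\gamma(\Theta-z\Theta')\ge0$ and $\gamma\Theta'\ge0$. For small $z$ we have $\Theta-z\Theta'<0<\Theta'$, so $\gamma=0$. Monotonicity then gives $\alpha\ge0$. ∎

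### D. Traps and reservoirs: proof of Theorem 3

*One arm.* Let $t$ be large and $K=2\log t$. An arm has a trap $A$ of mass $1$, a reservoir $B$ of mass $t^2$, and a massless junction $o$. It is attached to a hub $O$. Before normalization, its conductances are

$$c_{Ao}=\frac t{t-1},\qquad c_{oO}=t,\qquad c_{BO}=t^2+Kt,\qquad c_{oB}=t^2 .$$

The equilibrium arm is the same, except that $c^{\rm eq}_{oB}=0$.

Set $\mathsf u_O=0$. The reduced equilibrium energy is then $\mathsf u_A^2+(t^2+Kt)\mathsf u_B^2$. By Eq. (10), the edge $oB$ adds $t^{-1}(\mathsf u_A-t\mathsf u_B)^2$. In the orthonormal coordinates $(\mathsf u_A,t\mathsf u_B)$, the time-$t$ semigroup killed at the hub is therefore $e^{-t}P^{\rm eq}$ or $e^{-t}P$, with

$$P^{\rm eq}=\begin{pmatrix}1&0\\0&t^{-2}\end{pmatrix},\qquad P=\exp\begin{pmatrix}-1&1\\1&-1-K\end{pmatrix}.$$

All entries lie in $[0,1]$. Keeping only the paths $B\to A\to B$ in the Dyson series gives, for large $t$,

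$$P_{BB}\ge e^{-1}\Big(\int_0^{1/2}e^{-Ks}ds\Big)^2\ge\frac1{3K^2}. \tag{13}$$

Below, $Z=1+t^2$, $\nu_A=1/Z$ and $\nu_B=t^2/Z$. We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants.

*Part (a).* Attach $R$ arms to a massless hub and take $t=\log R$. Divide all masses and conductances by $RZ$, which leaves the rates unchanged.

Functions that sum to zero over the arms have $\mathsf u_O=0$, and evolve with the killed semigroup. Functions that are the same on all arms evolve as a two-state chain. Before normalization, the conductance between its two states is at least $c_{BO}/(1+c_{BO})\ge t^2/Z$. Its relaxation rate is thus at least one, and its kernel is $1+O(Ze^{-t})$. Adding the two sectors, the kernel between site $X$ of arm $r$ and site $Y$ of arm $r'$ is

$$k_t=1+\delta_{rr'}\frac{P_{XY}}{\sqrt{\nu_X\nu_Y}}+O(Z/R), \tag{14}$$

and likewise at equilibrium. Let $\mathbb E$ denote the average under the product of the stationary laws. It gives weight $\nu_X\nu_Y/R$ to the event that the sites have types $X,Y$ and lie in the same arm.

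For $0\le\lambda\le1$, write

$$M_t(\lambda)-1=\mathbb E\big[k^{1+\lambda}-1-(1+\lambda)(k-1)\big].$$

The bracket lies between $0$ and $(k-1)^2$, and it is at most $k^{1+\lambda}$ when $k\ge1$. At equilibrium, use the last bound on the same-arm $AA$ event and the quadratic bound elsewhere. This gives

$$0\le M^{\rm eq}_t(\lambda)-1\lesssim\frac{Z^{\lambda-1}+t^{-4}}R+\frac{Z^2}{R^2}\lesssim\frac{t^{-2(1-\lambda)}}R . \tag{15}$$

In the other network, Eqs. (13) and (14) give $1/(4K^2)\le k-1\le2$ on the same-arm $BB$ event. Hence

$$1-M_t(-\tfrac12)=\tfrac12\mathbb E(\sqrt k-1)^2\gtrsim\frac1{RK^4},\qquad\langle i_t^2\rangle\gtrsim\frac1{RK^4}. \tag{16}$$

Equation (14) also gives $0\le I_t\le\mathbb E(k-1)^2\lesssim1/R$, so $\mathcal F_t\gtrsim1/(RK^4)$.

Now take $n=\lceil RK^5\rceil$ independent copies. They again form a pair of networks with $c\ge c^{\rm eq}$. Indeed, take the $n$-tuples of massive sites as massive vertices, with product masses. For each coordinate and each value of the remaining ones, insert a copy of the original graph with its own massless vertices. Multiply its conductances by the mass of the frozen coordinates.

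The pMI is additive over copies. As $R\to\infty$, Eqs. (15) and (16) give, for the product and each $0\le\lambda<1$,

$$0\le\log M^{\rm eq}(\lambda)\lesssim K^5t^{-2(1-\lambda)}\to0,\qquad-\log M(-\tfrac12)\gtrsim K,\qquad\mathcal F\gtrsim K .$$

For each $R$, apply the Proposition, with a sufficiently small error, to the functions $i$, $i^2$, $e^{-i/2}$ and $e^{(1-1/j)i}$ for $2\le j\le R$. We obtain systems with $M_\tau(-\frac12)\to0$ and $\mathcal F_\tau\to\infty$. Since $M^{\rm eq}_\tau$ is nondecreasing for $\lambda\ge0$, it tends to one on all of $[0,1)$.

Jensen's inequality then gives $I_\tau^{\rm eq}\to0$. For $\lambda\in[-1,0]$ we have $e^{\lambda I^{\rm eq}_\tau}\le M^{\rm eq}_\tau(\lambda)\le1$, so the convergence extends to $[-1,1)$. Convergence of generating functions near zero implies $\mathcal F^{\rm eq}_\tau\to0$. Finally,

$$\Pr(i_\tau\le a)\le e^{a/2}M_\tau(-\tfrac12)\to0\quad\text{for every }a,\qquad I_\tau\ge-2\log M_\tau(-\tfrac12)\to\infty .$$

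*Part (b).* Start in an arm with law $\nu$. The probability of avoiding the hub up to time $t$ is

$$S=\frac{e^{-t}}Z\,(1,t)\,P\,(1,t)^T .$$

Thus $S^{\rm eq}=2e^{-t}/Z$, and Eq. (13) gives $S/S^{\rm eq}\ge t^2/(6K^2)$. Fix $t$ so that this ratio is as large as desired. Then give $c^{\rm eq}_{oB}$ a positive value, small enough that the ratio stays large.

Attach $R=\lceil e^{\beta/\eta}\rceil$ arms to a hub of mass $1-\eta$, where $\beta=(SS^{\rm eq})^{-1/2}$. Multiply the masses and conductances of the arms by $\eta/(RZ)$. The resulting graph is planar.

Let $\mathcal Y$ record the types ($A$, $B$ or $O$) of the initial and final sites, and whether the hub was visited during $[0,t]$. If it was not, the initial and final arms are equal and uniformly distributed. If it was, the two sites are independent given $\mathcal Y$, by symmetry and the Markov property. The mutual information conditioned on $\mathcal Y$ is therefore $\eta S\log R$.

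Conditioning changes the mutual information by at most the entropy of $\mathcal Y$. This entropy vanishes as $\eta\to0$, because $\mathcal Y$ takes at most 18 values and one of them has probability at least $1-2\eta$. The same holds at equilibrium, so

$$I_t\to\sqrt{S/S^{\rm eq}},\qquad I_t^{\rm eq}\to\sqrt{S^{\rm eq}/S}.$$

There are $4R$ edges, with conductances $O(\eta/R)$ and fixed ratios $c_e/c_e^{\rm eq}$. The right side of Eq. (8) is thus $O(\eta)$. Taking first $t$ large and then $\eta$ small, and applying the Proposition to $\phi(i)=i$, completes the proof. ∎

## References

[1] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, Accelerating diffusions, Ann. Appl. Probab. **15**, 1433 (2005).

[2] L. Rey-Bellet and K. Spiliopoulos, Irreversible Langevin samplers and variance reduction: a large deviations approach, Nonlinearity **28**, 2081 (2015).

[3] A. Dechant, J. Garnier-Brun, and S.-i. Sasa, Thermodynamic bounds on correlation times, Phys. Rev. Lett. **131**, 167101 (2023).

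[4] D. Cho and H. Jeong, Exact identity linking entropy production and mutual information, arXiv:2512.24877.

[5] G. Nicoletti and D. M. Busiello, Universal thermokinetic decomposition of short-time information fluctuations, arXiv:2605.29957.

[6] D. S. Bernstein, Inequalities for the trace of matrix exponentials, SIAM J. Matrix Anal. Appl. **9**, 156 (1988).

[7] J. E. Cohen, Spectral inequalities for matrix exponentials, Linear Algebra Appl. **111**, 25 (1988).

[8] R. Lyons and G. White, Monotonicity for continuous-time random walks, arXiv:2109.10386.

[9] J. Hermon and G. Kozma, Sensitivity of mixing times of Cayley graphs, arXiv:2008.07517.

[10] G. Iyer, A. Novikov, L. Ryzhik, and A. Zlatoš, Exit times of diffusions with incompressible drift, arXiv:0911.2294.

[11] E. Tang and R. Golestanian, Quantifying configurational information for a stochastic particle in a flow-field, arXiv:1911.00693.

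[12] N. Berline, E. Getzler, and M. Vergne, *Heat Kernels and Dirac Operators* (Springer, 1992).

[13] Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, Ann. Sci. Éc. Norm. Supér. **20**, 599 (1987).

[14] A. Fannjiang and G. Papanicolaou, Convection enhanced diffusion for periodic flows, SIAM J. Appl. Math. **54**, 333 (1994).

[15] H. Berestycki, F. Hamel, and N. Nadirashvili, Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, Commun. Math. Phys. **253**, 451 (2005).

[16] J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. **80**, 931 (1958).

[17] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1976), Ch. IX.

[18] R. Bhatia, *Matrix Analysis* (Springer, 1997), Ch. II.
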